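\documentclass[a4paper, 11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\ev}{\mathrm{ev}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Lee--Yang Zeros for the Product of Free Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The logarithm of the free multiplicative central limit has the moment-generating function $e^{\xi^2s/2}\,{}_1F_1(1-s;2;-\xi^2s)$. We show that its zeros are simple and purely imaginary, and that this Lee--Yang property can be reached after finitely many factors. Let $Y$ be a product of positive free random variables whose logarithms have zero mean, have total variance $\xi^2$, and are bounded by $\varepsilon\min(1,\xi)$, where $\varepsilon$ is an absolute constant. Then $\varphi(Y^s)$ has only imaginary zeros if and only if $\log Y$ is symmetric, wherever the zeros of the factors lie. In that case the zeros agree with those of the central limit up to a relative error that is uniform over all zeros and all $\xi$. The Lee--Yang property is also proved for free sums of symmetric variables that are small compared with the standard deviation of the sum, and for the mean spectrum of the Gaussian unitary ensemble with an equally spaced source.
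\end{abstract}

\section{Introduction}

A product of many positive free random variables close to the identity has a central limit, the free counterpart of the log-normal distribution \cite{bv92,biane}. Ho \cite{ho} found that, for total variance $\xi^2=t$, its logarithm is distributed as $\sqrt t\,G+\frac12tF$. Here $G$ is standard semicircular, $F$ is uniform on $[-1,1]$, and the two are free. Ho also found the moment-generating function of this logarithm,
\begin{equation}
M_t(s)=e^{ts/2}\,{}_1F_1(1-s;2;-ts).
\label{Mt}
\end{equation}
The decomposition has since been derived in other ways \cite{av,auer}, and the shape of the density is studied in \cite{huw}.

This paper asks where \eqref{Mt} vanishes, and where the corresponding function vanishes for a product of finitely many factors.

A distribution has the \emph{Lee--Yang property} if its moment-generating function is entire and has only purely imaginary zeros. The property comes from the theory of ferromagnets, and it implies sharp Gaussian bounds and a sign rule for all classical cumulants \cite{newman}. Both $G$ and $F$ have it, since their moment-generating functions are $I_1(2s)/s$ and $\sinh(s)/s$. This does not settle the question for \eqref{Mt}, because free addition can destroy the property. An example is given in Sect.~\ref{sec:ex}.

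For commuting independent variables, moment-generating functions multiply. A zero of one factor is then a zero of the product, so taking more factors never creates the Lee--Yang property. For free variables we find the opposite. Any bounded symmetric distribution for the logarithms of the factors gives, in the central limit scaling, a product with the exact Lee--Yang property once the number of factors is large enough. Convergence in distribution cannot show this, since it controls only finitely many zeros at a time.

The closest earlier results are of two kinds. Bercovici and Voiculescu \cite{bv95} discovered that the free central limit theorem holds in a much stronger sense than the classical one, and this superconvergence is now known for general additive and multiplicative limit theorems \cite{bwz}. Those results concern densities and supports. Cunden, Mezzadri, O'Connell and Simm \cite{cmos} showed that the complex moments $\mathbf E\Tr X^s$ of the Laguerre unitary ensemble have their zeros on a vertical line, with variants for the Gaussian and Jacobi ensembles. Their proof identifies the moments with orthogonal polynomials in $s$. We know of no earlier result of this type for \eqref{Mt}, or for free convolutions of general distributions.

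Three ideas in the proof are borrowed. The differential equation in $t$ satisfied by \eqref{Mt} is a radial Coulomb equation, as Olesen \cite{olesen} observed for the integer moments in the unitary case. Real zeros are obtained from a partial fraction expansion, in the manner of Hurwitz and P\'olya \cite{polya}. A contour integral is brought to a normal form by a change of variable, in the manner of Chester, Friedman and Ursell \cite{cfu}. The main new step is an exact representation of the moment-generating function of a finite product as a superposition of the functions \eqref{Mt} in which a single term dominates.

Sect.~\ref{sec:main} states the results and reduces the main theorem to two propositions, which are proved in Sects.~\ref{sec:zeros} and \ref{sec:prod}. Sect.~\ref{sec:ex} treats matrices of finite size and shows that the hypotheses cannot be dropped. Sect.~\ref{sec:con} concludes.

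\section{Main Results}
\label{sec:main}

Let $x_1,\dots,x_n$ be free, bounded, self-adjoint random variables in a tracial $W^*$-probability space, with $\varphi(x_i)=0$ and not all zero. They need not be identically distributed. The product of the positive variables $X_i=e^{x_i}$ is
\begin{equation}
Y=X_1^{1/2}\cdots X_{n-1}^{1/2}\,X_n\,X_{n-1}^{1/2}\cdots X_1^{1/2}.
\label{Y}
\end{equation}
Its distribution is the free multiplicative convolution of those of the $X_i$. Put
\[
M(s)=\varphi(Y^s),\qquad \xi^2=\sum_{i=1}^n\varphi(x_i^2),\qquad
\delta=\max_i\|x_i\|,\qquad \eta=\frac{\delta}{\min(1,\xi)} .
\]
Symmetry always means symmetry of the distribution about zero. The letter $C$ denotes absolute constants, which may change from line to line.

\begin{theorem}
\label{main}
There is an absolute constant $\varepsilon>0$ for which the following hold.
\begin{enumerate}[(a)]
\item For every $t>0$, the zeros of $M_t$ are simple and have the form $\pm i\gamma_j(t)$, with $0<\gamma_1(t)<\gamma_2(t)<\cdots$.
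\item If $\eta\le\varepsilon$, then all zeros of $M$ are purely imaginary if and only if $\log Y$ is symmetric. This is the case, in particular, when every $x_i$ is symmetric.
\item If $\eta\le\varepsilon$ and $\log Y$ is symmetric, the zeros of $M$ are simple. Written as $\pm i\omega_j$ with $0<\omega_1<\omega_2<\cdots$, they satisfy
\[
\sup_{j\ge1}\left|\frac{\omega_j}{\gamma_j(\xi^2)}-1\right|\le C\eta^2 .
\]
\end{enumerate}
\end{theorem}

After rescaling, part (a) covers $\sigma G+aF$ for all $\sigma,a>0$. In the scaling of \cite{ho}, the $x_i$ are copies of $x/\sqrt n$. If $x$ is bounded and symmetric, parts (b) and (c) apply as soon as $n\ge\|x\|^2/(\varepsilon\min(1,\xi))^2$, and the relative error of the zeros is $O(1/n)$.

\begin{corollary}
\label{sum}
If every $x_i$ is symmetric and $\delta\le\varepsilon\xi$, the free sum $x_1+\dots+x_n$ has the Lee--Yang property.
\end{corollary}

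\begin{corollary}
\label{cum}
Under the assumptions of Theorem \ref{main}(c), the classical cumulant of $\log Y$ of order $2k$ has the sign $(-1)^{k-1}$ for every $k\ge1$, and
\[
\varphi(Y^s)\le\exp\left[\tfrac12s^2\varphi(\log^2Y)\right],\qquad s\in\mathbb R .
\]
\end{corollary}

The next theorem is a version of part (a) for matrices of finite size.

\begin{theorem}
\label{matrix}
Let $\sigma,a>0$ and $N\ge1$. Let $W$ be an $N\times N$ matrix from the Gaussian unitary ensemble with $\mathbf E|W_{jk}|^2=\sigma^2$, and let $D$ be diagonal with entries $d_j=a(j-\frac{N+1}2)$. Then $\mathbf E\Tr e^{s(W+D)}$ has no zeros off the imaginary axis.
\end{theorem}

For $\sigma^2=a=t/N$, the eigenvalues of $W+D$ are distributed as the logarithms of the squared singular values of a suitably normalized Brownian motion on $GL_N(\mathbb C)$ \cite{jo,av}. This is the matrix form of the central limit.

Theorem \ref{main} rests on two propositions. Put
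\[
v(t,s)=tM_t(s).
\]
A \emph{functional} on $C[0,T]$ will mean a bounded real linear functional for the supremum norm, extended linearly to complex functions. Evaluation at $T$ is denoted by $\ev_T$.

\begin{proposition}
\label{crit}
Let $T>0$, and let $\ell$ be a functional on $C[0,T]$ with $\kappa=\|\ell-\ev_T\|<1$.
\begin{enumerate}[(a)]
\item The zeros of $s\mapsto\ell(v(\cdot,s))$ are simple and have the form $\pm i\omega_j$, with $0<\omega_1<\omega_2<\cdots$. For $\ell=\ev_T$ these numbers are denoted by $\gamma_j(T)$.
\item For all $j$ and all $T'>0$, we have $|\log\gamma_j(T)-\log\gamma_j(T')|\le|\log T-\log T'|$.
\item If $\kappa\le1/20$, then $|\log\omega_j-\log\gamma_j(T)|\le C\kappa$ for all $j$.
\end{enumerate}
\end{proposition}

\begin{proposition}
\label{rep}
Suppose that $\log Y$ is symmetric and that $\eta$ is below a suitable absolute constant. Then there are $T>0$ and a functional $\ell$ on $C[0,T]$ such that
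\[
|T/\xi^2-1|\le C\eta^2,\qquad \|\ell-\ev_T\|\le C\eta^2,
\]
and $TM(s)=\ell(v(\cdot,s))$ for all $s\in\mathbb C$.
\end{proposition}

Part (a) of Theorem \ref{main} is the case $\ell=\ev_T$ of Proposition \ref{crit}. Part (c), and the sufficiency in part (b), follow by applying Proposition \ref{crit} to the functional of Proposition \ref{rep}. Replacing every $x_i$ by $-x_i$ turns $Y$ into $Y^{-1}$, so symmetric $x_i$ give a symmetric $\log Y$.

For the necessity, note that $M$ is entire of exponential type and real on the real axis. Also $M(0)=1$, and $M'(0)=\varphi(\log Y)=\sum_i\varphi(x_i)=0$ because the Fuglede--Kadison determinant is multiplicative. If all zeros are imaginary, Hadamard's factorization therefore reads
\begin{equation}
M(s)=\prod_j\left(1+s^2/\omega_j^2\right).
\label{had}
\end{equation}
So $M$ is even and $\log Y$ is symmetric. This proves Theorem \ref{main}, given the propositions.

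Corollary \ref{cum} follows from \eqref{had} as in \cite{newman}. The cumulant of order $2k$ equals $(-1)^{k-1}\frac{(2k)!}{k}\sum_j\omega_j^{-2k}$, and the bound follows from $1+y\le e^y$.

For Corollary \ref{sum}, let $Y(z)$ be the product \eqref{Y} formed from the variables $zx_i$. For small $z>0$ its parameter $\eta$ equals $\delta/\xi$, so $z^{-1}\log Y(z)$ has the Lee--Yang property. This variable tends in norm to $\sum_ix_i$ as $z\to0$, and Hurwitz's theorem gives the result.

\section{Zeros of the Moment-Generating Function}
\label{sec:zeros}

This section proves Proposition \ref{crit}. Primes denote derivatives in $t$. Substituting \eqref{Mt} into Kummer's equation gives $tM_t''+2M_t'=s^2(1+t/4)M_t$. Equivalently,
\begin{equation}
v''=s^2q\,v,\qquad v(0)=0,\quad v'(0)=1,\qquad q(t)=\frac14+\frac1t .
\label{ode}
\end{equation}
Every solution of the differential equation that tends to $0$ at $t=0$ is a multiple of $v$. Indeed, for small $t_1$ the second solution $v(t)\int_t^{t_1}v^{-2}$ tends to $1$.

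We use Sonin's argument \cite[\S7.31]{szego}. For $s=i\omega$ with $\omega>0$, the function $v$ is real. Define $R>0$ by
\[
R^2=v^2+\frac{v'^2}{\omega^2q}.
\]
Since $q$ decreases, $(R^2)'=-q'v'^2/(\omega q)^2\ge0$. Hence
\begin{equation}
\max_{0\le t\le T}|v(t,i\omega)|\le R(T).
\label{sonin}
\end{equation}

\begin{proof}[Proof of Proposition \ref{crit}(a)]
Let $\mathcal H$ be the space of $f\in H^1(0,T)$ with $f(0)=0$, with inner product $\langle f,g\rangle=\int_0^Tf'\bar g'$. We have $|f(t)|^2\le t\langle f,f\rangle$, and $tq(t)$ is bounded. By dominated convergence, the positive definite form $\int_0^Tq|f|^2$ tends to zero along weakly null sequences, so it is compact. Hence $\mathcal H$ has a real orthonormal basis $e_1,e_2,\dots$ with
\[
\langle f,e_j\rangle=\nu_j^2\int_0^Tqfe_j\quad(f\in\mathcal H),\qquad 0<\nu_1\le\nu_2\le\cdots\to\infty .
\]
This says that $e_j''=-\nu_j^2qe_j$ and $e_j'(T)=0$. So $e_j$ is a multiple of $v(\cdot,i\nu_j)$, and the $\nu_j$ are distinct. By \eqref{sonin}, $\max|e_j|=|e_j(T)|$. Therefore
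\begin{equation}
a_j:=\nu_j^2\,e_j(T)\,\ell(e_j)\ge(1-\kappa)\,\nu_j^2e_j(T)^2>0 .
\label{aj}
\end{equation}

Multiplying \eqref{ode} by $e_j$ and integrating by parts gives
\[
\left(1+s^2/\nu_j^2\right)\langle v,e_j\rangle=v'(T,s)\,e_j(T).
\]
Suppose that $s$ is none of the points $\pm i\nu_j$. Then $v'(T,s)\ne0$, since otherwise $v$ would vanish identically. The expansion of $v$ in the basis converges in $\mathcal H$, hence uniformly, so we may apply $\ell$ term by term:
\begin{equation}
\frac{\ell(v(\cdot,s))}{v'(T,s)}=\sum_{j\ge1}\frac{a_j}{\nu_j^2+s^2}.
\label{pf}
\end{equation}
The series converges at $s=0$ and the $a_j$ are positive, so it converges locally uniformly away from its poles.

As a function of $s^2$, the sum has nonzero imaginary part off the real axis and is positive on $(-\nu_1^2,\infty)$. On each interval $(-\nu_{j+1}^2,-\nu_j^2)$ it has negative derivative and runs from $+\infty$ to $-\infty$. The excluded points $\pm i\nu_j$ are not zeros of $\ell(v(\cdot,s))$, because $\ell(e_j)\neq0$ by \eqref{aj}. The zeros are therefore simple, and they are the points $\pm i\omega_j$ with
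\begin{equation}
\nu_j<\omega_j<\nu_{j+1}.
\label{inter}
\end{equation}
\end{proof}

\begin{proof}[Proof of Proposition \ref{crit}(b)]
The numbers $\gamma_j(T)^2$ are the eigenvalues of $-f''=\gamma^2qf$ with $f(0)=f(T)=0$. After the substitution $t=Tx$, they are the min--max values of
\[
\int_0^1f'(x)^2\,dx\Big/\int_0^1\left(\frac{T^2}4+\frac Tx\right)f(x)^2\,dx
\]
on $H_0^1(0,1)$. Multiplying $T$ by $b\ge1$ multiplies the denominator by a factor between $1$ and $b^2$. This gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{crit}(c)]
For $s=i\omega$, define a continuous angle $\vartheta(t)$ by
\[
v=R\sin\vartheta,\qquad v'=\omega\sqrt q\,R\cos\vartheta,\qquad\vartheta(0+)=0 .
\]
From \eqref{ode},
\begin{equation}
\vartheta'=\omega\sqrt q+\frac{q'}{4q}\sin2\vartheta .
\label{pruefer}
\end{equation}
The angle $\alpha=\arg(v'+iv)$, with $\alpha(0)=0$, meets each multiple of $\pi/2$ together with $\vartheta$. At $t=T$ it equals $\arctan T$ when $\omega=0$, and its derivative in $\omega^2$ is
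\[
\frac{1}{v(T)^2+v'(T)^2}\int_0^Tqv^2>0 .
\]
So $\vartheta(T)=(j-\frac12)\pi$ exactly at $\omega=\nu_j$, and $\vartheta(T)=j\pi$ exactly at $\omega=\gamma_j(T)$.

Now fix $\omega=\omega_j$. By \eqref{inter}, $|\vartheta(T)-j\pi|<\pi/2$. Since $\ell(v)=0$, \eqref{sonin} gives $|v(T)|\le\kappa R(T)$. Hence $|\vartheta(T)-j\pi|\le2\kappa$.

The bound $e_1(t)^2\le t$ gives
\[
\omega^{-2}\le\nu_1^{-2}=\int_0^Tqe_1^2\le\int_0^Ttq\,dt\le T^2q(T).
\]
On $[T/2,2T]$ we have $q\ge q(T)/2$ and $|q'/q|\le1/t\le2/T$. So \eqref{pruefer} gives
\[
\vartheta'\ge\frac1{\sqrt2\,T}-\frac1{2T}>\frac1{5T}
\]
on this interval. There is thus a $T'$ with $|T'-T|\le10\kappa T$ and $\vartheta(T')=j\pi$. This means that $\omega_j=\gamma_j(T')$, and part (b) finishes the proof.
\end{proof}

\section{Products of Free Random Variables}
\label{sec:prod}

This section proves Proposition \ref{rep}. We write $M$ as a contour integral, change the variable so that the exponent becomes that of the central limit, and expand the Jacobian. Throughout, $\log Y$ is symmetric and $\eta$ is below a sufficiently small absolute constant. Put
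\[
\rho=\sqrt{\frac14+\frac1{\xi^2}},\qquad r=6\rho,\qquad Z=\frac1{20r\delta}.
\]
Then $r>3$ and $\rho\delta\le2\eta$, so we may assume that $Z\ge2$.

For a bounded positive invertible $X$, let $\psi_X(y)=\varphi(yX(1-yX)^{-1})$, and let $\chi_X$ be its inverse near $0$. The $S$-transform is $S_X(y)=(1+y)\chi_X(y)/y$. The $S$-transform of a free product is the product of the $S$-transforms \cite{voiculescu}.

\begin{lemma}
\label{lemS}
There is a holomorphic function $\Lambda(\zeta,z)$ on $|\zeta|<r$, $|z|<Z$, real for real arguments, such that $|\Lambda(\zeta,z)|\le3r\xi^2|z|^2$ and
\begin{equation}
S_{Y(z)}(\zeta-\tfrac12)=e^{-\Lambda(\zeta,z)}
\label{SL}
\end{equation}
for real $z$ and for $\zeta$ near $\frac12$. The function $\Lambda(\zeta)=\Lambda(\zeta,1)$ is odd, and
\begin{equation}
|\Lambda(\zeta)-\xi^2\zeta|\le C\eta^2\xi^2\rho\qquad(|\zeta|<r).
\label{Lest}
\end{equation}
\end{lemma}

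\begin{proof}
With $p=\frac12+\zeta$, let
\[
g_\zeta(w)=\frac{e^w-1}{p+(1-p)e^w}=\frac{2\tanh(w/2)}{1-2\zeta\tanh(w/2)}=w+\zeta w^2+O(w^3).
\]
The second form gives $|g_\zeta(w)-w|\le2r|w|^2$ for $|\zeta|<r$ and $|w|\le1/(10r)$. Since $x_i$ has zero mean, for $|\lambda|\le1/(20r)$ we obtain
\begin{equation}
\left|\varphi\big(g_\zeta(zx_i-\lambda)\big)+\lambda\right|\le2r\left(|z|^2\varphi(x_i^2)+|\lambda|^2\right)\le\frac1{100r}.
\label{rouche}
\end{equation}
By Rouch\'e's theorem, the equation
\begin{equation}
\varphi\big(g_\zeta(zx_i-\lambda)\big)=0
\label{root}
\end{equation}
has exactly one root $\lambda_i(\zeta,z)$ in $|\lambda|<1/(20r)$, and this root is simple. It is therefore holomorphic in $(\zeta,z)$ and real for real arguments. By \eqref{rouche}, $|\lambda_i|\le3r|z|^2\varphi(x_i^2)$. The expansion of $g_\zeta$ gives $\lambda_i=\zeta\varphi(x_i^2)z^2+O(z^3)$. The identity $g_{-\zeta}(-w)=-g_\zeta(w)$ gives $\lambda_i(-\zeta,-z)=-\lambda_i(\zeta,z)$.

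Let $z$ be real and $X=e^{zx_i}$. Since $1+pg_\zeta(w)=e^w/(p+(1-p)e^w)$, equation \eqref{root} gives
\[
\psi_X\left(\frac{p-1}{p}\,e^{-\lambda_i}\right)=p-1 .
\]
For $p$ near $1$ this says that $S_X(p-1)=e^{-\lambda_i}$. So $\Lambda=\sum_i\lambda_i$ satisfies \eqref{SL} and the first bound.

By symmetry, $Y(1)$ and $Y(-1)=Y^{-1}$ have the same distribution. Hence $\Lambda(\zeta,1)=\Lambda(\zeta,-1)=-\Lambda(-\zeta,1)$, and $\Lambda(\zeta)$ is odd. It also follows that $\Lambda(\zeta)$ is the sum of the Taylor coefficients of even order of $\Lambda(\zeta,\cdot)$. The coefficient of $z^2$ is $\xi^2\zeta$. By Cauchy's estimate, that of $z^k$ is at most $3r\xi^2Z^{2-k}$ in modulus. The sum over even $k\ge4$ is at most $4r\xi^2Z^{-2}$, which gives \eqref{Lest}.
\end{proof}

For $|\zeta|>\frac12$ define, with the principal logarithm,
\[
m(\zeta)=\log\frac{\zeta+1/2}{\zeta-1/2}.
\]
Then $|\operatorname{Im}m|<\pi/2$. All contours below wind once around the disc $|\zeta|\le\frac12$. The next lemma extends Lagrange's formula to complex exponents. A corresponding formula for the moments of $\log Y$ appears in \cite{gs}.

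\begin{lemma}
\label{lemM}
For all $s\ne0$,
\begin{equation}
M(s)=\frac1{2\pi is}\oint_{|\zeta|=1}e^{s[m(\zeta)+\Lambda(\zeta)]}\,d\zeta .
\label{contour}
\end{equation}
\end{lemma}

\begin{proof}
For real $z$ with $|z|<Z$, consider
\[
\Delta(s,z)=s\,\varphi(Y(z)^s)-\frac1{2\pi i}\oint_{|\zeta|=1}e^{s[m(\zeta)+\Lambda(\zeta,z)]}\,d\zeta .
\]
It is entire of exponential type in $s$ and vanishes at $s=0$. For a positive integer $s=k$, the only pole of the integrand is $\zeta=\frac12$. By \eqref{SL}, the residue is the coefficient of $y^{k-1}$ in $((1+y)/S_{Y(z)}(y))^k$. By Lagrange inversion this is $k\varphi(Y(z)^k)$, so $\Delta(k,z)=0$.

For small $z$ we have $|\Lambda|<1$, so the type of $\Delta$ along the imaginary axis is at most $\pi/2+1<\pi$. Carlson's theorem then gives $\Delta(\cdot,z)=0$. For fixed $s$, the function $\Delta$ is real-analytic in $z\in(-Z,Z)$, because $Y(z)$ is positive, invertible and analytic in $z$. Hence $\Delta(s,1)=0$.
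\end{proof}

\begin{lemma}
\label{lemh}
There are $T>0$ and an odd holomorphic function $h$ on $|w|<4\rho$, real on the real axis, such that $|T/\xi^2-1|\le C\eta^2$, $|h(w)-w|\le C\eta^2\rho$, and
\begin{equation}
m(h(w))+\Lambda(h(w))=m(w)+Tw\qquad(|w|=2\rho).
\label{normal}
\end{equation}
\end{lemma}

\begin{proof}
Put $\beta=1/(4\rho^2)\in(0,1)$, so that $1-\beta=1/(\xi\rho)^2$. Put
\[
E(u)=\frac{\Lambda(\rho u)}{\xi^2\rho}-u .
\]
By \eqref{Lest} and Cauchy's estimate, $|E|+|E'|\le C\eta^2$ on $|u|\le5$.

Let $\mathcal B$ be the real Banach space of bounded odd holomorphic functions on $|u|<4$ that are real on the real axis. We seek small $y\in\mathcal B$ and $\tau\in\mathbb R$ with
\begin{equation}
\frac{1-\beta}{\sqrt\beta}\artanh\big(\sqrt\beta\,y\big)+H+E(H)=(1+\tau)u,
\qquad H=\frac{u+\beta y}{1+uy}.
\label{fix}
\end{equation}
Since $H=u+(\beta-u^2)y/(1+uy)$, this equation has the form
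\[
(1-u^2)y-\tau u=-\mathcal N(y)-E(H).
\]
Here $\mathcal N$ maps a neighborhood of $0$ in $\mathcal B$ into $\mathcal B$. On a small ball of radius $b$ it is bounded by $Cb^2$ and has Lipschitz constant at most $Cb$, uniformly in $\beta$. On the same ball, $y\mapsto E(H)$ takes values in $\mathcal B$, and both its norm and its Lipschitz constant are at most $C\eta^2$.

The linear map $(y,\tau)\mapsto(1-u^2)y-\tau u$ does not depend on $\beta$. It is an isomorphism from $\mathcal B\times\mathbb R$ onto $\mathcal B$, with inverse
\[
f\mapsto\left(\frac{f(u)-f(1)u}{1-u^2},\,-f(1)\right).
\]
Indeed, the numerator vanishes at $\pm1$ because $f$ is odd, and the quotient is bounded by $C\|f\|$ by the maximum principle. The contraction principle now gives a solution of \eqref{fix} with $\|y\|+|\tau|\le C\eta^2$.

Set $w=\rho u$, $h(w)=\rho H(u)$ and $T=(1+\tau)\xi^2$. The two estimates follow. A direct computation gives
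\[
h(w)\pm\tfrac12=\left(w\pm\tfrac12\right)\frac{1\pm\sqrt\beta\,y}{1+uy}.
\]
On $|w|=2\rho$ we have $|h|>\frac12$, and so $m(h)=m(w)+2\artanh(\sqrt\beta\,y)$. The branches agree because $|\operatorname{Im}m|<\pi/2$ and $y$ is small. Multiplying \eqref{fix} by $\xi^2\rho$ gives $2\artanh(\sqrt\beta\,y)+\Lambda(h)=Tw$, which proves \eqref{normal}.
\end{proof}

Put $Q=w^2-\frac14$. For $k\ge0$ define
\[
J_k(t,s)=\frac1{2\pi is}\oint Q^k\,e^{s[m(w)+tw]}\,dw .
\]
The integral vanishes at $s=0$, so $J_k$ is entire in $(t,s)$. The next lemma obtains all the $J_k$ from $v$ by operators that do not depend on $s$.

\begin{lemma}
\label{lemJ}
Define operators on $C[0,T]$ by
\[
(K_kf)(t)=f(t)-\frac{2k+2}{t^{k+1}}\int_0^tx^k\left(1+\frac x4\right)f(x)\,dx ,
\]
with the value at $t=0$ given by continuity. Then $\|K_k\|\le3+T/2$ and
\[
t^{k+1}J_k(t,s)=\big(K_{k-1}\cdots K_0\,v(\cdot,s)\big)(t),
\]
where the empty product is the identity.
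\end{lemma}

\begin{proof}
The norm is at most $1+2(1+T/4)$. For the identity we may assume $s\ne0$. Differentiation in $t$ multiplies the integrand by $sw$, so
\[
J_k''=s^2\left(J_{k+1}+\tfrac14J_k\right).
\]
Since $dm/dw=-1/Q$, the vanishing of $\oint d\big(Q^{k+1}e^{s[m+tw]}\big)$ gives
\begin{equation}
(2k+2)J_k'=s^2\left(J_k-tJ_{k+1}\right).
\label{rec}
\end{equation}
Eliminating $J_{k+1}$, we find
\begin{equation}
\left(t^{2k+2}J_k'\right)'=s^2t^{2k+1}\left(1+\tfrac t4\right)J_k .
\label{odek}
\end{equation}
For $k=0$ this says that $tJ_0$ solves the differential equation in \eqref{ode}. The residue at infinity gives $J_0(0,s)=1$, so $tJ_0=v$. Integrating \eqref{odek} from $0$ and inserting the result in \eqref{rec} gives $t^{k+2}J_{k+1}=K_k(t^{k+1}J_k)$. The lemma follows by induction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{rep}]
The derivative $h'$ is even, and $|h'-1|\le C\eta^2$ on $|w|\le3\rho$. As a function of $Q$ it is therefore holomorphic, with the same bound, on $|Q|\le8\rho^2$. Hence $h'=\sum_{k\ge0}b_kQ^k$ with real coefficients satisfying
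\[
|b_0-1|\le C\eta^2,\qquad |b_k|\le C\eta^2(8\rho^2)^{-k}\quad(k\ge1).
\]
The series converges uniformly on $|w|=2\rho$, where $|Q|\le5\rho^2$.

The image of this circle under $h$ is homotopic to the unit circle in the annulus $\frac12<|\zeta|<r$. Substituting $\zeta=h(w)$ in \eqref{contour} and using \eqref{normal}, we get
\[
M(s)=\sum_{k\ge0}b_kJ_k(T,s).
\]
By Lemma \ref{lemJ}, this is $TM(s)=\ell(v(\cdot,s))$ with
\[
\ell=\sum_{k\ge0}b_kT^{-k}\,\ev_T\,K_{k-1}\cdots K_0 .
\]
We may assume $T\ge\frac34\xi^2$, and then $(3+T/2)/T\le4\rho^2$. So the series converges in norm, and
\[
\|\ell-\ev_T\|\le|b_0-1|+\sum_{k\ge1}|b_k|(4\rho^2)^k\le C\eta^2 .\qedhere
\]
\end{proof}

Both propositions, and with them Theorem \ref{main} and its corollaries, are now proved.

\section{Random Matrices and Examples}
\label{sec:ex}

For matrices of finite size, a recurrence in $N$ replaces equation \eqref{ode}.

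\begin{proof}[Proof of Theorem \ref{matrix}]
For any distinct real $d_j$, the formula of Br\'ezin and Hikami \cite{bh} is
\[
\mathbf E\Tr e^{s(W+D)}=e^{\sigma^2s^2/2}\sum_{j=1}^Ne^{sd_j}\prod_{k\ne j}\left(1+\frac{\sigma^2s}{d_j-d_k}\right).
\]
Call the sum $P_N$, and put $u=as/2$ and $b=\sigma^2s/a$. For our $d_j$, with rising factorials,
\[
P_N=\sum_{k+l=N-1}\frac{(1+b)_k}{k!}\,\frac{(1-b)_l}{l!}\,e^{(k-l)u}.
\]
This is even in $s$, so it suffices to consider $\operatorname{Re}s>0$. Then $u$ and $b$ have positive real parts.

The generating function
\[
\Phi(x)=\sum_{N\ge1}P_Nx^{N-1}=(1-e^ux)^{-1-b}(1-e^{-u}x)^{-1+b}
\]
satisfies $\big((1-2x\cosh u+x^2)\Phi\big)'=2b\sinh(u)\,\Phi$. This gives the Meixner--Pollaczek recurrence
\[
P_{N+1}+P_{N-1}=2\left(\cosh u+\frac bN\sinh u\right)P_N,\qquad P_0=0,\quad P_1=1 .
\]
Put $A_N=e^uP_N-P_{N-1}$ and $B_N=e^{-u}P_N-P_{N-1}$. The recurrence becomes
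\[
e^{-u}A_{N+1}=A_N+\frac bN(A_N-B_N),\qquad e^{u}B_{N+1}=B_N+\frac bN(A_N-B_N).
\]
Consequently
\[
|e^{-u}A_{N+1}|^2-|e^uB_{N+1}|^2=|A_N|^2-|B_N|^2+\frac{2\operatorname{Re}b}{N}\,|A_N-B_N|^2 .
\]
Since $|A_1|=|e^u|>|e^{-u}|=|B_1|$, induction gives $|A_N|>|B_N|$ for all $N$. As $A_N-B_N=2\sinh(u)P_N$, we conclude that $P_N\ne0$.
\end{proof}

The condition $\eta\le\varepsilon$ combines the two bounds $\delta\le\varepsilon$ and $\delta\le\varepsilon\xi$. Neither is enough alone, however small $\varepsilon$ is. To see this, let $x$ take the values $-1,0,1$ with probabilities $\frac18,\frac34,\frac18$. Its moment-generating function $(3+\cosh s)/4$ has zeros off the imaginary axis. A single factor, with $x_1$ a small multiple of $x$, shows that the first bound is not enough.

For the second bound, let the $x_i$ be free copies of $Lx$, so that $\delta/\xi=2/\sqrt n$. By the law of large numbers of \cite{tucci,hm}, $n^{-1}\log Y$ converges in distribution to
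\[
\lambda_L(p)=-\log S_{e^{Lx}}(p-1),\qquad p\text{ uniform on }(0,1).
\]
The computation in Lemma \ref{lemS} identifies $\lambda_L(p)$ as the real root of $\varphi(g_{p-1/2}(Lx-\lambda))=0$. On the real line, $g_{p-1/2}$ increases from $-1/p$ to $1/(1-p)$. So for $y\notin\{0,\pm1\}$,
\[
\lim_{L\to\infty}\varphi\big(g_{p-1/2}(L(x-y))\big)=\frac{p-\mathbf{Pr}(x<y)}{p(1-p)} .
\]
Thus $\lambda_L(p)/L$ tends to the $p$-quantile of $x$ for $p\ne\frac18,\frac78$. The variables $\lambda_L/L$ and $(nL)^{-1}\log Y$ are bounded by $1$, so in both limits the moment-generating functions converge locally uniformly. By Hurwitz's theorem, for a large fixed $L$ and all large $n$, the function $M$ has zeros off the imaginary axis.

Finally, free addition does not preserve the Lee--Yang property. Let $B$ take the values $\pm1$ with equal probability, and let it be free from $G$. Both variables have the property. By subordination \cite{bianesc}, the density of $B+G$ at $y$ is $\operatorname{Im}w/\pi$, where $w$ is the root in the upper half-plane of
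\[
y=\frac{w^3}{w^2-1},\qquad 0<|y|<\frac{3\sqrt3}2 .
\]
The density is analytic on these two intervals and has convergent Puiseux expansions at their ends. It vanishes like $|y|^{1/3}$ at the origin and like a square root at the outer ends. As $\omega\to\infty$, the origin contributes a term asymptotic to a nonzero multiple of $\omega^{-4/3}$ to the Fourier transform, while the outer ends contribute $O(\omega^{-3/2})$. So the moment-generating function has only finitely many imaginary zeros. It is even, of exponential type and not a polynomial, so it has infinitely many zeros in all.

\section{Conclusion}
\label{sec:con}

The zeros of the moment-generating function \eqref{Mt} are given by the eigenfrequencies of a string of length $\xi^2$ with density $1/4+1/t$, and so they lie on the imaginary axis. Because this density decreases, the zeros stay on the axis when the central limit is replaced by a finite free product with symmetric logarithm, provided that the logarithms of the factors are centered and bounded by $\varepsilon\min(1,\xi)$. We have not computed a numerical value for $\varepsilon$, and we have not located the zeros when $\log Y$ is not symmetric.

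\end{document}
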